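# KrylovFlow: Understanding When Krylov Solvers Have a Velocity Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical PDE solvers have recently been interpreted as Flow-Matching paths. However, a velocity field sees only the current state, whereas conjugate gradients (CG) and GMRES use their past. In this work, we ask whether these solvers have a velocity field at all. In continuous, energy-normalized time they do not. For a symmetric positive definite system with $n$ simple eigenvalues, exactly $2^n-1$ trajectories meet at a generic state once the time is close to $1$, and the Flow-Matching loss is infinite for every field. At the iterates, the answer changes. For the one-dimensional Poisson equation with a white-noise initial residual, one iterate determines the entire history with high probability, so a memoryless Euler sampler can reproduce the solver exactly. We prove that this lasts for $(c_*+o(1))\,n/\log n$ iterations and no longer, where $c_*=\frac12\log^2(1+\sqrt2)\approx0.388$.

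## 1. Introduction

Discretized PDEs lead to large linear systems, which are commonly solved by Krylov methods such as CG (Hestenes and Stiefel, 1952) and GMRES (Saad and Schultz, 1986). These methods owe their speed to memory, since each update reuses earlier search directions.

More recently, FlowPDE (Li et al., 2026) related such solvers to Flow Matching (Lipman et al., 2023). It measures time by the fraction of energy dissipated, treats each solver run as a conditional path, and fits a small network to two-dimensional GMRES dynamics. It leaves the study of solver-induced velocity fields to future work.

This connection raises a basic question. A learned velocity receives the state, the time and the problem, but no history. If two runs reach the same state and leave it differently, no field can follow both. *Does the current state of a Krylov solver determine where it goes next?*

In this paper, we first list all trajectories through a generic state. They are indexed by subsets of the spectrum, and their crossings make the Flow-Matching loss infinite, already in dimension two.

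We then turn to the iterates, which are all that an Euler sampler has to reproduce. The $k$-th iterate has $\binom{n-1}{k}$ possible histories. Yet for the Poisson equation with a Gaussian source distribution, only one of them is statistically plausible until $k$ reaches $c_*n/\log n$. Our main theorem proves both sides of this sharp threshold.

## 2. Preliminaries

### 2.1. Krylov Solvers

**Numerical methods** Let $Ax^*=b$, where $A$ is symmetric with eigenvalues $0<\lambda_1<\dots<\lambda_n$ and $n\ge2$. Write $\mathcal K_k(v)=\operatorname{span}\{v,\dots,A^{k-1}v\}$. The iterate $x_k$ minimizes
$$\Phi(x)=\tfrac12(x-x^*)^\top A^s(x-x^*)$$
over $x_0+\mathcal K_k(b-Ax_0)$. This is CG for $s=1$ and GMRES for $s=2$. We describe states by $r=A^{(s+1)/2}(x^*-x)$, which is the residual in the case of CG. For both methods, $2\Phi=r^\top A^{-1}r$, and $r_k$ is characterized by
$$r_k\in r_0+A\mathcal K_k(r_0),\qquad r_k\perp\mathcal K_k(r_0).\tag{1}$$

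Call $r$ *generic* if all its coordinates $r(i)$ in the eigenbasis are nonzero. For generic $r_0$ we have $r_k=p_k(A)r_0$, where $p_k$ is the degree-$k$ orthogonal polynomial of $\sum_i r_0(i)^2\delta_{\lambda_i}$ with $p_k(0)=1$. Its roots, the Ritz values, are simple and interlace those of $p_{k-1}$.

**Random initial guesses** Cockayne et al. (2021) push a distribution of initial guesses through iterative solvers, treating CG as a method that needs two previous iterates. The scalar outputs of Krylov methods are known to concentrate for Wishart matrices (Deift and Trogdon, 2019), for order $\log n$ steps from a random start (Garza-Vargas and Kulkarni, 2019), and for a small power of $n$ steps on regular spectra (Chen and Trogdon, 2023). These results approximate coefficients. They do not recover the previous search direction, which the next step also needs. We know of no earlier result on when one iterate determines the next with high probability.

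**Inverse spectral problems** Gladwell and Willms (1988) and Gesztesy and Simon (1997) found all Jacobi matrices with a given spectral measure at an interior site. The binomial count in Theorem 3.1(a) is their result in Krylov language, and is our starting point.

### 2.2. Conditional Flow Matching

Join consecutive iterates by segments. The energy decreases strictly along this polygon, so the clock $t=1-\Phi/\Phi(x_0)$ of Li et al. (2026) turns it into a path $X_t$. The Conditional Flow Matching loss of a field $v$ is
$$\mathcal L(v)=\int_0^1\mathbb E\,\|v(X_t,t)-\dot X_t\|^2\,dt .$$
For gradient-flow paths, $v=-\Phi\nabla\Phi/((1-t)\|\nabla\Phi\|^2)$ has zero loss. Crossing paths are the standard obstruction to this (Liu et al., 2022).

At inference, Euler's method on a fixed grid applies the maps $T_k(x)=x+(t_{k+1}-t_k)v(x,t_k)$. Every sequence of maps arises in this way. We allow $v$ to depend arbitrarily on $A$ and $b$.

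## 3. Method

We first classify the trajectories through a state, and then determine when a Gaussian source distribution singles out one of them.

### 3.1. Krylov Trajectories as Crossing Paths

**Running the solver backward** For generic $r$, let
$$S(\mu)=\sum_i\frac{r(i)^2}{\lambda_i-\mu}.$$
For $u\ge0$, the equation $S=-u$ has one solution $\mu_j(u)$ in each gap $(\lambda_j,\lambda_{j+1})$. When $u>0$ it has one more, $\mu_n(u)>\lambda_n$. There are no others. Define
$$r^{J,u}=\prod_{j\in J}\big(I-A/\mu_j(u)\big)^{-1}r .$$

**Theorem 3.1** (Trajectories through a state)**.** *Let $r$ be generic.*

*(a) For $0\le k<n$, the initial states with $r_k=r$ are the vectors $r^{J,0}$ with $J\subset\{1,\dots,n-1\}$ and $|J|=k$. These* histories *have pairwise distinct next iterates.*

*(b) The initial states whose $m$-th segment has $r$ in its interior are the vectors $r^{J,u}$ with $J\subset\{1,\dots,n\}$, $|J|=m$ and $u>0$.*

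*(c) For every $t<1$ close enough to $1$, exactly $2^n-1$ initial states satisfy $X_t=r$.*

*Proof.* Any initial state leading to $r$ is generic. Suppose $r=q(A)r_0$, where $q$ has degree $m$ and simple roots $\theta_a$. By partial fractions,
$$\mathcal K_m(r_0)=\Big\{\sum_ac_a(A-\theta_a)^{-1}r\Big\},$$
and $\mathcal K_{m-1}(r_0)$ is the subspace with $\sum_ac_a=0$.

(a) Condition (1) now says that $S$ vanishes at every root of $p_k$, which gives the list. The vectors $e_j=(A-\mu_j(0))^{-1}r$ are orthogonal to $r$ and, by the resolvent identity, to each other. Also $e_j^\top Ar=\|r\|^2$. The next iterate is orthogonal to $\mathcal K_{k+1}(r_0)=\operatorname{span}\{r,e_j:j\in J\}$, and modulo this space it is a nonzero multiple of $Ar$. Hence $e_j^\top r_{k+1}=0$ exactly when $j\in J$.

(b) Let $d=r_{m-1}-r_m$. The line $\{r_{m-1}-\alpha d\}$ consists of the points of $r_0+A\mathcal K_m(r_0)$ orthogonal to $\mathcal K_{m-1}(r_0)$. For $\alpha\neq0$, the corresponding polynomial $q=(1-\alpha)p_{m-1}+\alpha p_m$ has $m$ simple real roots, by interlacing. The orthogonality says that $S$ takes one common value $-u$ on these roots.

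Write $(1-q)/(\lambda q)=\sum_a c_a/(\lambda-\theta_a)$, where $\sum_a c_a=-1$. This expansion and (1) give, respectively,
$$u=r^\top A^{-1}(r_0-r)=\alpha(1-\alpha)\,d^\top A^{-1}d .$$
Thus $0<\alpha<1$ exactly when $u>0$. This proves both inclusions.

(c) We must solve $\Phi(r_0)=\Phi(r)/(1-t)$. For $t$ near $1$, the finitely many states in (a) do not qualify. Fix a nonempty $J$. The energy $\Phi(r^{J,u})$ is bounded for bounded $u$. Near $u=\infty$, the root $\mu_j(u)=\lambda_j+r(j)^2/u+\cdots$ is analytic in $1/u$. So the energy is a convergent Laurent series with leading term $C_Ju^2$, $C_J>0$, and it takes each large value exactly once. An initial state determines $q$, and hence $J$, so these $2^n-1$ solutions are distinct. □

**Corollary 3.2** (No field has finite loss)**.** *If the initial state has a positive continuous density, then $\mathcal L(v)=\infty$ for every Borel field $v$.*

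*Proof.* Keep only first segments, $r=(I-\beta A)r_0$ with $\beta>0$ and $\Delta=r_0^\top r>0$. On them,
$$dt=\Delta\,d\beta/\Phi(r_0),\qquad \dot X_t=-\Phi(r_0)Ar_0/\Delta .$$
Change variables from $(r_0,t)$ to $(r,\beta)$, and fix a generic $r$. Away from the points $1/\lambda_i$, the weight of $d\beta$ is a positive continuous multiple of $\Delta=-S(1/\beta)/\beta$. This function crosses zero with positive slope at $\beta_*=1/\mu_1(0)$.

The energy $\Phi((I-\beta A)^{-1}r)$ has positive second derivative in $\beta$. Therefore $|t'(\beta)|\gtrsim\beta-\beta_*$ just to the right of $\beta_*$. Moreover, $t(\cdot)$ maps $(0,1/\lambda_n)$ diffeomorphically onto $(0,1)$. Each $\beta$ just to the right of $\beta_*$ thus has a partner in $(0,1/\lambda_n)$ with the same state and time.

Both carry weight $\gtrsim(\beta-\beta_*)\,d\beta$, and their velocities differ by $\gtrsim(\beta-\beta_*)^{-1}$. Whatever $v$ is, they contribute $\gtrsim\int_{\beta_*}d\beta/(\beta-\beta_*)=\infty$. This holds for every generic $r$. □

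### 3.2. Memoryless Krylov Iteration

**Poisson model** Take $A=\operatorname{tridiag}(-1,2,-1)$ and $x_0\sim\mathcal N(0,A^{-s-1})$. Assume that $\|A^{(s+1)/2}x^*\|$ stays bounded as $n\to\infty$. Then $r_0$ is white noise plus a bounded shift. For CG the shift is $b$, so this is the scaling of a square-integrable forcing. Set
$$h=\log(1+\sqrt2),\qquad c_*=h^2/2 .$$

**Theorem 3.3** (Sharp threshold for memorylessness)**.** *In the Poisson model, fix $c>0$, let $K=\lfloor cn/\log n\rfloor$, and let $n\to\infty$.*

*(a) If $c<c_*$, there are Borel maps $T_0,\dots,T_K$ such that*
$$\Pr\big(x_{k+1}=T_k(x_k)\text{ for all }k\le K\big)\to1 .$$

*(b) If $c>c_*$, then $\sup_T\Pr\big(x_{K+1}=T(x_K)\big)\to0$, where $T$ ranges over all Borel maps.*

*Both statements also hold for recovering $x_0$ in place of the next iterate.*

The proof is in Appendix A. Informally, a competing history appears when one eigenvector carries half of a Ritz vector. The Ritz value can then be reflected across that eigenvalue without changing the iterate. White noise produces this configuration with probability about $e^{-c_*n/k}$ per Ritz value. Part (a) shows that no more likely fluctuation creates an ambiguity.

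**An explicit velocity field** For small $c$, the maps take a simple form. At step $k$, put
$$M=\frac{n+1}{k},\qquad \xi_i=\frac iM,\qquad \lambda(\xi)=2-2\cos\frac{\pi\xi}{k},$$
so that $\lambda_i=\lambda(\xi_i)$. For a vector $g$ with eigencoordinates $g_i$, let $\sigma_g$ be the even, $2k$-periodic extension of $M^{-1}\sum_ig_i^2\delta_{\xi_i}$. Given $r=r_k$, assign to each zero $\lambda(\theta)$ of $S$ the value
$$\operatorname{score}(\theta)=\int\frac{d\sigma_r(\xi)}{1+(\xi-\theta)^2}\bigg/\int\frac{d\sigma_r(\xi)}{(\xi-\theta)^2}.$$

**Proposition 3.4** (Explicit recovery)**.** *There is an absolute constant $c_0>0$ such that, for $c<c_0$, the following rule achieves Theorem 3.3(a). Let $J$ index the $k$ zeros of highest score, and return the $(k+1)$-th iterate started from $r^{J,0}$.*

## 4. Conclusion

In this work, we examined whether Krylov solvers can be represented by velocity fields. Their continuous paths cross, and no field fits them with finite loss. Their iterates nevertheless store the past, because the Ritz values can be read from the current residual. In the Poisson model, this makes the solvers exactly memoryless up to the threshold $c_*n/\log n$.

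## References

R. Bessonov and S. Denisov. Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials. arXiv:1911.11280, 2019.

T. Chen and T. Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842, 2023.

J. Cockayne, I. Ipsen, C. Oates, and T. Reid. Probabilistic iterative methods for linear systems. *JMLR*, 2021.

P. Deift and T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. arXiv:1901.09007, 2019.

S. Denisov. Continuous analogs of polynomials orthogonal on the unit circle and Kreĭn systems. *Int. Math. Res. Surv.*, 2006.

F. Gamboa, J. Nagel, and A. Rouault. Sum rules via large deviations. *J. Funct. Anal.*, 2016.

J. Garza-Vargas and A. Kulkarni. The Lanczos algorithm under few iterations: Concentration and location of the output. arXiv:1904.06012, 2019.

F. Gesztesy and B. Simon. m-Functions and inverse spectral analysis for finite and semi-infinite Jacobi matrices. *J. Anal. Math.*, 1997.

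G. Gladwell and N. Willms. The reconstruction of a tridiagonal system from its frequency response at an interior point. *Inverse Problems*, 1988.

S. Gratton, D. Titley-Peloquin, P. Toint, and J. Tshimanga Ilunga. Differentiating the method of conjugate gradients. *SIAM J. Matrix Anal. Appl.*, 2014.

M. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

T. Li, T. Huang, H. Zhou, Y. Ma, M. Guo, H. Wu, C. Gan, M. Long, and W. Matusik. FlowPDE: Understanding and justifying Flow Matching in PDE solving. *AI4Physics@ICML*, 2026.

Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

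V. Marchenko and I. Ostrovskii. A characterization of the spectrum of Hill's operator. *Mat. Sb.*, 1975.

Y. Saad and M. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 1986.

## A. Proofs

We borrow four ideas: the entropy of a measure seen from a point (Bessonov and Denisov, 2019), its reading as a large-deviation cost (Gamboa et al., 2016), comb functions (Marchenko and Ostrovskii, 1975), and the nonlinear Plancherel identity (see Denisov, 2006). We prove the versions we need.

### A.1. Sampling and Orthogonality

An event of probability $\epsilon$ under $\mathcal N(0,I)$ has probability at most $e^{\|m\|^2/2}\sqrt\epsilon$ under $\mathcal N(m,I)$. We may therefore assume $g:=r_0\sim\mathcal N(0,I)$. Each coordinate of $r_k$ is a rational function of $g$, which is nonzero by Theorem 3.1(a). So $r_k$ is almost surely generic, and we assume this below.

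Write $\sigma=\sigma_g$. Let $P(\xi)$ be the multiple of $p_k(\lambda(\xi))$ with leading term $\cos\pi\xi$. In $L^2([0,k],\sigma)$ it is orthogonal to
$$\mathcal V=\operatorname{span}\{\cos(\pi j\xi/k):0\le j<k\}.$$
Its zero set $Z$ consists of $2k$ simple real zeros per period. It is contained in $Z^*=\{\theta:S(\lambda(\theta))=0\}$.

The measure $\nu=P^2\sigma$ is proportional to $\sigma_{r_k}$. Summing symmetrically over its atoms shows that $\int d\nu/(\xi-\theta)$ is proportional to $\lambda'(\theta)S(\lambda(\theta))$. Hence
$$\text{the functions }(\xi-\theta)^{-1},\ \theta\in Z^*,\text{ are orthogonal in }L^2(\mathbb R,\nu).\tag{2}$$
Denote their squared norms by $1/\omega_\theta$. For $\theta\in Z$, put $\gamma_\theta=1/(\omega_\theta P'(\theta)^2)$.

Let $PW_a$ be the space of $L^2$ functions with Fourier support in $[-a,a]$. Call $\sigma$ *regular* if every half-open interval of length $1/10$ has mass in $[1/\Lambda,\Lambda]$. Implicit constants may depend on $\Lambda$.

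**Lemma A.1.** *(Sampling) Let $\sigma$ be regular.*

*(a) For $f\in PW_{2\pi}$, the quantities $\int|f|^2d\sigma$, $\int|f|^2d\xi$ and $\sum_j\sup_{[j,j+1]}|f|^2$ are comparable. The same holds on $[0,k]$ for $f\in\mathcal V$.*

*(b) For $f\in PW_\pi$, we have $\int|f|^2d\sigma=\sum_{\theta\in Z}\gamma_\theta|f(\theta)|^2$.*

*(c) We have $\gamma_\theta\lesssim1$, and $Z$ is $d$-separated for some $d=d(\Lambda)\in(0,1]$.*

*Proof.* Tile the line by intervals of length $1/10$. On these, the step function of oscillations of $|f|$ has $L^2$ norm at most $\|f'\|_2/10\le(2\pi/10)\|f\|_2$. Since $2\pi<10$, (a) follows.

For (b), we use Levin's theorem (1996, Lecture 22). It states that if $P$ is entire of exponential type, has simple separated real zeros, and satisfies $|P(\xi+\mathrm iy)|\asymp e^{\pi|y|}$ for large $|y|$, then every $f\in PW_\pi$ has the $L^2$-convergent expansion
$$f=\sum_{\theta\in Z}f(\theta)\ell_\theta,\qquad \ell_\theta(\xi)=\frac{P(\xi)}{P'(\theta)(\xi-\theta)}.$$
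Our periodic $P$ qualifies. By (a), the series also converges in $L^2(\sigma)$. There, by (2), the $\ell_\theta$ are orthogonal with squared norms $\gamma_\theta$.

Applying (b) to a sinc function centered at $\theta$ gives $\gamma_\theta\lesssim1$. Thus $\|\ell_\theta\|_2\lesssim1$ and $\|\ell_\theta'\|_\infty\lesssim1$. Since $\ell_\theta$ is $1$ at $\theta$ and $0$ at the other zeros, (c) follows. □

### A.2. Recovery Below the Threshold

Let $\psi(w)=w-1-\log w$. Fix a partition of $\mathbb R$ into intervals, called *cells*, of length at most $\eta\le1/100$. Let $W$ be the step function equal on each cell to its $\sigma$-mass divided by its length. For $\tau\le1$, call $g$ *$(\tau,\eta)$-typical* if the integral of $\psi(W)$ over every interval of length $1/\eta$ is at most $\tau$. By Jensen's inequality, $\sigma$ is then regular with an absolute constant $\Lambda$.

Fix $z$ with $y=\operatorname{Im}z\ge1$. Write $\langle\cdot\rangle$ for the integral of a function or measure against the Poisson kernel $y/(\pi|\xi-z|^2)$. A function on a discrete set is read as a sum of point masses. Summing over intervals of length $1/\eta$, a typical $g$ satisfies
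$$\langle\psi(W)\rangle\le\frac{\tau}{\pi y}+O(y\eta^2).\tag{3}$$

The function $\varphi(\xi)=(e^{\mathrm i\pi\xi}-e^{2\pi\mathrm iz-\mathrm i\pi\xi})/(\xi-z)$ lies in $PW_\pi$, and $|\varphi|^2=(1+O(e^{-2\pi y}))|\xi-z|^{-2}$ on $\mathbb R$. Apply Lemma A.1(b) to $\varphi$. Apply Lemma A.1(a) and Bernstein's inequality to $P\varphi\in PW_{2\pi}$. This gives
$$\langle\gamma\rangle=(1+O(e^{-2\pi y}))\langle\sigma\rangle,\qquad \langle\nu\rangle\asymp\langle P^2\rangle,\qquad P^2+P'^2\lesssim|\xi-z|^2\langle P^2\rangle.\tag{4}$$
Finally, put $U_\theta=2\pi e^{-\pi y}|P(z)|/|P'(\theta)|$ on $Z$, and $U=0$ elsewhere.

**Lemma A.2.** *(Entropy inequality) Let $g$ be $(\tau,\eta)$-typical. Let $Z\subset H\subset Z^*$, where $H$ is $2k$-periodic and is a union of two $d$-separated sets. Restrict $\omega$ to $H$. Then*
$$\langle\omega\rangle\,\langle U^2/\omega\rangle\le\exp\Big(\frac{\tau}{\pi y}+O(e^{-2\pi y})+o(1)\Big),$$
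*where $o(1)\to0$ as $\eta\to0$ for fixed $y$, uniformly in everything else.*

*Proof.* The symmetric sum $F(\zeta)=\sum_H\omega_\theta/(\theta-\zeta)$ preserves the upper half-plane and is real on $\mathbb R\setminus H$. Also $\operatorname{Im}F(z)=\pi\langle\omega\rangle$. For $u>0$, the function $e^{\mathrm iuF}$ is bounded and analytic, so $\langle e^{\mathrm iuF}\rangle=e^{\mathrm iuF(z)}$. Hence
$$X=\frac{F-\operatorname{Re}F(z)}{\operatorname{Im}F(z)}$$
is a standard Cauchy variable under the Poisson kernel. In particular, $\langle\log(1+X^2)\rangle=\log4$.

Expand
$$\frac{F(\xi)-F(z)}{\xi-z}=\sum_{\theta\in H}\frac{\omega_\theta}{(\theta-z)(\theta-\xi)}.$$
By (2), $\langle|F-F(z)|^2\nu\rangle=\langle\omega\rangle$. Equivalently,
$$\langle(1+X^2)P^2\sigma\rangle=\frac1{\pi^2\langle\omega\rangle}.\tag{5}$$

We claim that
$$\langle(1+X^2)P^2\sigma\rangle\ge(4-o(1))\exp\langle\log P^2+\log W\rangle.\tag{6}$$
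For this step, rescale $P$ so that $\langle P^2\rangle=1$, and set
$$Y=(P^2+\epsilon^2)\min(1+X^2,1/\epsilon).$$
By (4), $\langle Y\sigma\rangle$ is at most $1+O(\epsilon)$ times the left side of (6). By the Cauchy law, $\langle\log Y\rangle\ge\langle\log P^2\rangle+\log4$ up to an error that vanishes uniformly as $\epsilon\to0$.

Comparing $F'(\xi)$ with $\operatorname{Im}F(z)$ term by term gives
$$|X'(\xi)|\le\big(1+|\xi-z|/\operatorname{dist}(\xi,H)\big)^2 .$$
Together with (4), this bounds the derivative of $\log Y$ uniformly on the set where $|\xi-z|\le1/\delta$ and $\operatorname{dist}(\xi,H)\ge\delta$. The complement has Poisson measure $O_y(\delta)$, and $|\log Y|\le C_\epsilon\log(2+|\xi-z|)$ everywhere.

The cellwise infimum $Y_-$ therefore satisfies $\langle\log Y_-\rangle\ge\langle\log Y\rangle-o(1)$ as $\eta\to0$. The Poisson kernel varies by a factor of at most $e^\eta$ on a cell. Jensen's inequality gives
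$$\langle Y\sigma\rangle\ge e^{-\eta}\langle Y_-W\rangle\ge e^{-\eta}\exp\langle\log Y_-+\log W\rangle .$$
Letting $\eta\to0$ and then $\epsilon\to0$ proves (6).

Since $P$ has only real zeros, $\langle\log|P|\rangle=\log|P(z)|-\pi y$. Thus $\langle U^2/\omega\rangle=4\pi^2e^{\langle\log P^2\rangle}\langle\gamma\rangle$. Combine this with (4)–(6) and $\langle\sigma\rangle\le e^\eta\langle W\rangle\le e^{\eta+\langle W\rangle-1}$, and then apply (3). □

**Lemma A.3.** *(Comb inequality) Let $a\ge1$ be a $2k$-periodic function on $Z$. Then $\langle aU\rangle\ge1-e^{-2\pi y}$. If $a_{\theta_0}=\sqrt2$ for some $\theta_0$ within distance $D$ of $\operatorname{Re}z$, then*
$$\langle aU\rangle\ge(1-e^{-2\pi y})\exp\frac{h^2y}{2\pi\,(y^2+(D+1)^2)} .$$

*Proof.* Define
$$Q(\zeta)=P(\zeta)\Big(\beta+\sum_{\theta\in Z}\frac{a_\theta}{|P'(\theta)|(\zeta-\theta)}\Big),$$
where $\beta\in\mathbb R$ makes the bracket purely imaginary at $z$. Then $\langle aU\rangle=2e^{-\pi y}|Q(z)|$.

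The function $Q$ is a real trigonometric polynomial of degree at most $k$, with alternating values $\pm a_\theta$ on $Z$. It takes each value in $(-1,1)$ at $2k$ real points per period. So its degree is $k$, and $Q^{-1}([-1,1])\subset\mathbb R$.

It follows that $L=\log|Q+\sqrt{Q^2-1}|\ge0$ is subharmonic on $\mathbb C$, harmonic off $\mathbb R$, and equal to $\pi|\operatorname{Im}\zeta|+O(1)$. In each half-plane it is therefore $\pi|\operatorname{Im}\zeta|$ plus the Poisson integral of its real values. Using $|Q|\ge\sinh L$, we get
$$\langle aU\rangle\ge(1-e^{-2\pi y})e^{\langle L\rangle}.$$
This proves the first claim.

For the second, translate so that $\theta_0=0$. Then $L(0)=\operatorname{arccosh}\sqrt2=h$. Let $\zeta$ be a rotation-invariant random point with $\Pr(|\zeta|>u)=\sqrt{1-u^2/R^2}$ for $0\le u\le R$. Then $\mathbb E|\operatorname{Im}\zeta|=R/2$.

At a real point $\xi$, the Poisson kernel averaged over $|\zeta|=u$ is $(\pi^2|\xi|)^{-1}\log\big|\frac{|\xi|+u}{|\xi|-u}\big|$. Integrating by parts in $u$, its full average is
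$$\frac{1}{\pi^2R|\xi|}\,\mathrm{p.v.}\!\int_{-R}^R\frac{\sqrt{R^2-u^2}}{|\xi|-u}\,du=\frac{1-\sqrt{(1-R^2/\xi^2)_+}}{\pi R}\le\frac{\min(1,R^2/\xi^2)}{\pi R}.$$
Take $R=h/\pi<1$. The sub-mean inequality $L(0)\le\mathbb EL(\zeta)$ becomes
$$\int L(\xi)\min(1,R^2/\xi^2)\,d\xi\ge h^2/2 .$$
Finally, $|\xi-z|^2\min(1,R^2/\xi^2)\le y^2+(D+1)^2$, which gives the required bound on $\langle L\rangle$. □

**Lemma A.4.** *(Exchanged zeros are close) There is an absolute $D$ such that the following holds for small $\eta$. If $g,\tilde g$ are $(1,\eta)$-typical histories of one state, then every $\theta_0\in Z\setminus\tilde Z$ is within $D$ of a point of $\tilde Z\setminus Z$.*

*Proof.* Suppose not. Put $f(\xi)=\log|(p_k/\tilde p_k)(\lambda(\xi))|$, so that $\tilde\sigma=e^{2f}\sigma$. We have $(\log|P|)''=-\sum_Z(\xi-\theta)^{-2}$, and $\tilde Z$ is separated. Hence, on $[\theta_0,\theta_0+D/2]$,
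$$f''(\xi)\le-(\xi-\theta)^{-2}+O(1/D)\qquad\text{for each }\theta\in Z\setminus\tilde Z.\tag{7}$$

Group the cells into tiles with lengths in $[d/60,d/30]$. Call a tile *balanced* if its masses under $\sigma$ and $\tilde\sigma$ are both within a factor $1\pm10^{-3}$ of its length. By Jensen's inequality, once $1/\eta>D$, our interval meets at most an absolute number $N$ of unbalanced tiles. By continuity of $e^f$, each balanced tile in the interval contains a point with $|f|\le0.002$.

Take $D$ much larger than $400^N$. For some $\beta\in\{1,20,\dots,20^N\}$, the interval $\theta_0+(\beta,11\beta)$ meets only balanced tiles. If $\theta_0+(\beta,10\beta)$ avoids $Z\setminus\tilde Z$, put $\theta=\theta_0$. Otherwise let $\theta$ be a point of $Z\setminus\tilde Z$ in it, and replace $\beta$ by $d/10$.

In both cases, $f$ is smooth on $\theta+(\beta,10\beta)$, which meets only balanced tiles. Choose points with $|f|\le0.002$ in $\theta+(\beta,2\beta)$, $\theta+(5\beta,6\beta)$ and $\theta+(9\beta,10\beta)$. Their second divided difference yields a point with $|f''|\le0.001/\beta^2$. But (7) gives $f''\le-0.01/\beta^2+O(1/D)$, a contradiction. □

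**Proposition A.5.** *(Uniqueness) For each $\tau<h^2$ and all sufficiently small $\eta$, a generic state has at most one $(\tau,\eta)$-typical history of length $k$. The bound on $\eta$ does not depend on $n$ or $k$.*

*Proof.* Suppose there are two. Choose $\theta_0\in Z\setminus\tilde Z$, and take $z=\theta_0+\mathrm iy$ and $H=Z\cup\tilde Z$. The two families $\omega$ are proportional, and Lemma A.2 is unchanged by scaling $\omega$. We may therefore use one family for both histories.

Put $a=1$ on $Z\cap\tilde Z$ and $a=\sqrt2$ on the rest of $H$. Then $\sqrt{(U^2+\tilde U^2)/2}\ge a(U+\tilde U)/2$ on $H$. By Cauchy–Schwarz and the arithmetic-geometric mean inequality,
$$\langle\omega\rangle\Big\langle\frac{U^2+\tilde U^2}{2\omega}\Big\rangle\ge\Big\langle\sqrt{(U^2+\tilde U^2)/2}\Big\rangle^2\ge\langle aU\rangle\langle a\tilde U\rangle .$$
Bound the left side by Lemma A.2, and the right side by Lemmas A.3 and A.4:
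$$\frac{h^2y}{\pi(y^2+(D+1)^2)}\le\frac{\tau}{\pi y}+O(e^{-2\pi y})+o(1).$$
This fails if we first take $y$ large and then $\eta$ small. □

**Lemma A.6.** *(White noise is typical) Fix $2c<\tau\le1$ and a small $\eta$ with $1/\eta\in\mathbb N$. For suitable deterministic partitions, with probability $1-o(1)$, $g$ is $(\tau,\eta)$-typical for every $1\le k\le K$.*

*Proof.* After rescaling the partition, $(\tau,\eta/2)$-typicality at $k$ implies $(\tau,\eta)$-typicality at all $k'\in[k/2,k]$. So it suffices to treat $k=\lceil2^{-j}K\rceil$ for $0\le j\le\log_2K$.

Divide $[0,k]$ into cells of length $\eta/2$, and extend by symmetry. Each cell holds $m+O(1)$ nodes, where $m=\eta M/2\to\infty$. By Stirling's formula, its value $W$ has density $O(\sqrt m)\,w^{O(1)}e^{-m\psi(w)/2}$. Hence $\mathbb Ee^{\alpha m\psi(W)/2}=O(1)$ for a fixed $\alpha\in(2c/\tau,1)$.

We must check $O(k)$ runs of boundedly many cells. If the cells of a run are independent, Markov's inequality bounds the failure probability by $O(e^{-\alpha\tau M/2})$. Only $O(1)$ runs contain a reflection point. Such a run can fail only if one cell has $\psi(W)\gtrsim1$, which has probability $O(e^{-\epsilon M})$ for some fixed $\epsilon>0$.

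Since $M\ge\max(1,2^{j-1})\log n/c$, the total failure probability is $O(n^{1-\alpha\tau/(2c)}+n^{-\epsilon/c})$. □

*Proof of Theorem 3.3(a).* Choose $\tau\in(2c,h^2)$, and choose $\eta$ by Proposition A.5. Given $r_k$, list its histories, select the typical one if it exists, and return its next iterate. By Lemma A.6, this recovers $g$ and $r_{k+1}$ for all $k\le K$ with probability $1-o(1)$. □

*Proof of Proposition 3.4.* Let $g$ be $(\tau,\eta)$-typical. At $z=\theta+\mathrm i$, the score is $\pi\omega_\theta\langle\nu\rangle$. If $\theta\in Z$, then (4) gives $1/\omega_\theta=\gamma_\theta P'(\theta)^2\lesssim\langle\nu\rangle$. So the score exceeds an absolute constant $c_1>0$.

If $\theta\in Z^*\setminus Z$, take $z=\theta+\mathrm iy$ and $H=Z\cup(\theta+2k\mathbb Z)$. By Cauchy–Schwarz and Lemma A.3,
$$\langle\omega1_Z\rangle\langle U^2/\omega\rangle\ge(1-e^{-2\pi y})^2.$$
Comparing with Lemma A.2 gives $\omega_\theta/(\pi y)\le\epsilon\langle\omega\rangle$, where $\epsilon=O(\tau/y+e^{-2\pi y})+o(1)$. By (5), $\langle\omega\rangle\langle\nu\rangle\le\pi^{-2}$. The Poisson kernel at height $1$ is at most $y$ times the kernel at height $y$, so the score is at most $y^2\epsilon$.

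Choose $y$, then $\tau$ and $\eta$, so that $y^2\epsilon<c_1$. Lemma A.6 finishes the proof with $c_0=\tau/2$. □

### A.3. Ambiguity Above the Threshold

Fix $c>c_*$ and $k=K$, so that $M\sim\log n/c$. By chi-squared tail bounds, $\sigma$ is regular with probability $1-o(1)$ for some $\Lambda=\Lambda(c)$.

Let $G$ be the reproducing kernel of $\mathcal V$ in $L^2([0,k],\sigma)$. For regular $\sigma$, Lemma A.1(a) gives $G(\xi,\xi)\asymp1$. By Bernstein's inequality, $G$ also has bounded first derivatives.

**Lemma A.7.** *(Posterior) Given $r_k$, the conditional probability of a history $g$ is proportional to $\mathsf w(g)=\prod_i|g_i|e^{-g_i^2/2}$.*

*Proof.* We compute the Jacobian, which also appears in Gratton et al. (2014). Differentiating $g^\top A^jp_k(A)g=0$ for $j<k$ gives
$$2p_k(A)\dot g+\dot p_k(A)g\perp\mathcal K_k(g),\qquad\text{where }\dot p_k(A)g\in A\mathcal K_k(g).$$
Thus $\dot r_k=(I-2\Pi)p_k(A)\dot g$, where $\Pi$ projects onto $A\mathcal K_k(g)$ along $\mathcal K_k(g)^\perp$. The absolute Jacobian is $|\det p_k(A)|=\prod_i|r_k(i)/g_i|$. The change-of-variables formula gives the claim. □

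Fix a small $\delta>0$. For $q\in\{1,2\}$, call an index $i\in[n/4,3n/4]$ *$q$-good* if:

- **(C1)** the values $P(\xi_i\pm0.3/M)$ have opposite signs and moduli at least $1/(qM^2)$;
- **(C2)** $|M^{-1}g_i^2G(\xi_i,\xi_i)-\frac12|\le q\delta$;
- **(C3)** $|\sum_{j=1}^m(g_{i\pm j}^2-1)|\le q\sqrt M\,m^{3/4}$ for both signs and all admissible $m$.

Let $N_q(g)$ be the number of $q$-good indices.

**Lemma A.8.** *(Reflection) Let $\sigma$ be regular, $i$ be $2$-good and $n$ be large. Then $r_k$ has a history $\tilde g$ whose signs differ from those of $g$ only at $i$, with $\mathsf w(\tilde g)\ge e^{-C\delta M}\mathsf w(g)$. Here $C$ depends only on $\Lambda$.*

*Proof.* By (C1), there is a Ritz value $\mu=\lambda(\theta)$ with $|\theta-\xi_i|<0.3/M$. The weights
$$\beta_j=\frac{g_j^2\,G(\theta,\xi_j)^2}{M\,G(\theta,\theta)}$$
sum to $1$. By the Christoffel–Darboux formula, they are proportional to $r_k(j)^2/(\lambda_j-\mu)^2$. By (C2), $\beta_i=\frac12+O(\delta)$. Since $\beta_j\lesssim g_j^2/M$, splitting at $|j-i|=M^{1/4}$ and using (C3) gives $\sum_{j\ne i}\beta_j/|j-i|\lesssim M^{-1/4}$.

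Put $\tilde\mu=\lambda_i-u(\mu-\lambda_i)$ with $u\in[0.9,1.1]$. Then $|\tilde\mu-\mu|\lesssim1/n$, and $|\lambda_j-\tilde\mu|\gtrsim|j-i|/n$ for $j\ne i$. The divided difference of $S$ at $\mu$ and $\tilde\mu$ is proportional to
$$\sum_j\beta_j\frac{\lambda_j-\mu}{\lambda_j-\tilde\mu}=1-\beta_i(1+1/u)+O(M^{-1/4}).$$
It vanishes for some $u=1+O(\delta)$, and then $S(\tilde\mu)=0$. Since $Z$ is separated, $\tilde\mu$ is not already a Ritz value.

Exchanging $\mu$ for $\tilde\mu$ gives the history
$$\tilde g_j=\frac{1-\lambda_j/\mu}{1-\lambda_j/\tilde\mu}\,g_j=(1+\epsilon_j)g_j,\qquad \epsilon_j=\frac{\tilde\mu-\mu}{\mu}\cdot\frac{\lambda_j}{\lambda_j-\tilde\mu}.$$
At $i$, we have $1+\epsilon_i=-1+O(\delta)$ and $g_i^2\lesssim M$. For $j\neq i$, the factor $1+\epsilon_j$ is bounded below by a positive constant, and $|\epsilon_j|\lesssim1/|j-i|$. Therefore
$$\log\frac{\mathsf w(\tilde g)}{\mathsf w(g)}=O(\delta M)+\sum_{j\ne i}\epsilon_j(1-g_j^2)+O\Big(\sum_{j\ne i}\frac{1+g_j^2}{(j-i)^2}\Big).$$
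The sequence $\epsilon_j$ is monotone on each side of $i$. Abel summation and (C3) bound both sums by $O(\sqrt M)$. □

**Lemma A.9.** *(Extremal profile) Let $\Theta=\sqrt{\pi^2\xi^2-h^2}$ and $f_0=h\sin\Theta/\Theta\in PW_\pi$. Then $f_0(0)=1$ and $\int\log(1+f_0^2)\,d\xi=h^2$.*

*Proof.* First, $f_0(0)=\sinh h=1$. The entire function $E=e^{\mathrm i\pi\xi}(\cos\Theta-\mathrm i\pi\xi\sin\Theta/\Theta)$ satisfies $|E|^2=1+f_0^2$ on $\mathbb R$. In the upper half-plane, choose the branch $\Theta\sim\pi\xi$. Then
$$E=\tfrac12e^{\mathrm i(\pi\xi-\Theta)}\big[(1+\pi\xi/\Theta)+(1-\pi\xi/\Theta)e^{2\mathrm i\Theta}\big].$$
There $\operatorname{Im}\Theta>0$ and $\operatorname{Re}(\pi\xi/\Theta)>0$. So $E$ has no zeros, and $\log E=\mathrm ih^2/(2\pi\xi)+O(|\xi|^{-2})$. Cauchy's theorem on large half-disks gives $\int\log|E|=h^2/2$. □

**Lemma A.10.** *(Many good indices) There is $\kappa=\kappa(c)>0$ such that, for every fixed $\delta>0$, $\Pr(N_2(g)>n^\kappa)\to1$.*

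*Proof.* We plant a good index and compare the resulting law with that of $g$.

Let $\rho=1/(1+f_0^2)$ on $[-B,B]$ and $\rho=1$ elsewhere. Let $\Gamma>0$ be the minimum of $\int|f|^2\rho$ over $f\in PW_\pi$ with $f(0)=1$. By Lemma A.9, we can fix $B$ so large that
$$\mathcal E:=\int\psi(\rho)+\Gamma\le\int_{-B}^B\log(1+f_0^2)+\int_{|\xi|>B}f_0^2<2c .$$
Put $\kappa=\frac12(1-\mathcal E/(2c))$.

Choose a half-integer $a\in[k/3,2k/3]$ uniformly, independently of $g$. Put $\rho_j=\rho(\xi_j-a)$ and $g^{(1)}_j=\sqrt{\rho_j}\,g_j$. Subscripts $1$ and $2$ on $P,\sigma,G$ will refer to $g^{(1)}$ and $g^{(2)}$. Let $\theta$ be the zero of $P_1$ nearest to $a$, and let $\xi_i$ be the node nearest to $\theta$. Obtain $g^{(2)}$ from $g^{(1)}$ by replacing coordinate $i$ with an independent $\zeta$, uniform on $[\sqrt{\Gamma M},\sqrt{\Gamma M}+1]$.

*Step 1: the neighborhood of $a$.* By the law of large numbers, $\sigma(a+\cdot)$ converges on intervals to Lebesgue measure, in probability.

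Let $(e_j)$ be the orthonormal cosine basis of $\mathcal V$ in $L^2[0,k]$. For regular $\sigma$, the orthogonality of $P$ and Lemma A.1(a) give
$$\|P-\cos\pi\xi\|_{L^2[0,k]}^2\lesssim\sum_{j<k}\Big(\int_0^ke_j\cos\pi\xi\,d\sigma\Big)^2 .$$
Each integral has variance at most $4/M$. Its mean is $O(1/M)$, because the trapezoidal rule is exact for the integrand. The sum thus has expectation $O(k/M)$.

By Parseval's identity, the same bound holds, up to a constant, on horizontal lines of bounded height. Averaging over $a$, we find that $\pm P(a+\xi)\to\sin\pi\xi$ in probability, locally uniformly in $\mathbb C$. We suppress the sign.

Now consider the $O(M)$ indices $l$ with $|\xi_l-a|\le1$. With probability $1-o(1)$, all satisfy $g_l^2\le\sqrt M$. They also satisfy (C3) for $g^{(1)}$ with $q=1$. To see this, write $(g^{(1)}_j)^2-1=\rho_j(g_j^2-1)+(\rho_j-1)$. A sum of $m$ terms of the first kind exceeds $\frac12\sqrt M\,m^{3/4}$ in modulus with probability at most $2e^{-\epsilon\sqrt{Mm}}$, by Bernstein's tail bound. A sum of $m$ terms of the second kind has modulus at most $\min(m,3BM)\le\frac12\sqrt M\,m^{3/4}$.

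Choose events $\Omega_n$ of probability $1-o(1)$ on which $\sigma$ is regular, these bounds hold, and these convergences are uniform. Steps 2–4 take place on $\Omega_n$.

*Step 2: a zero stays near $a$.* The difference $R=P_1-P\in\mathcal V$ satisfies
$$\int_0^kfR\,d\sigma_1=\int_0^kfP\,d(\sigma-\sigma_1)\qquad(f\in\mathcal V).\tag{8}$$
The right side involves only a bounded window, on which $P$ is bounded. Taking $f=R$ gives $\|R\|_2\lesssim1$. So $R(a+\cdot)$ has locally uniform subsequential limits $R_\infty\in PW_\pi$.

Take a real $f$ with $\hat f\in C_c^\infty(-\pi,\pi)$. The even $2k$-periodization of $f(\cdot-a)$ lies in $\mathcal V$. Inserting it in (8) and passing to the limit gives
$$\int fR_\infty\,\rho=\int f\sin(\pi\xi)\,(1-\rho).$$
Such $f$ are dense, so this determines $R_\infty$. Since $\rho$ is even, $R_\infty$ is odd.

Thus $P_1(a+\cdot)\to P_\infty=\sin\pi\xi+R_\infty$, which is odd and not identically zero. The zeros of $P_1$ are real and separated. By Hurwitz's theorem, $P_\infty'(0)\ne0$ and $\theta-a\to0$.

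The same argument shows that $G_1(\xi_i,a+\cdot)$ converges to the reproducing kernel at $0$ of $PW_\pi$ with weight $\rho$. Hence $G_1(\xi_i,\xi_i)\to1/\Gamma$.

*Step 3: the planted index is good.* Passing to $g^{(2)}$ adds a mass $w\to\Gamma$ at $\xi_i$. The rank-one update formulas are
$$P_2=P_1-\frac{wP_1(\xi_i)\,G_1(\xi_i,\cdot)}{1+wG_1(\xi_i,\xi_i)},\qquad G_2(\xi_i,\xi_i)=\frac{G_1(\xi_i,\xi_i)}{1+wG_1(\xi_i,\xi_i)}\to\frac1{2\Gamma}.$$
The second gives (C2). The first gives
$$MP_2(\xi_i\pm0.3/M)=P_\infty'(0)\big(\tfrac12M(\xi_i-\theta)\pm0.3\big)+o(1).$$
Since $|M(\xi_i-\theta)|\le\frac12$, (C1) holds. Step 1 gives (C3). So $i$ is $1$-good for $g^{(2)}$.

*Step 4: few other indices change.* As in (8), $\|P_2-P\|_2\lesssim1$. By Lemma A.1(a), $|P_2-P|\le1/(2M^2)$ outside $O(M^4)$ unit intervals. This controls (C1) for all but $O(M^5)$ indices.

Next, the identity
$$G_2(\xi,\xi)-G(\xi,\xi)=\int_0^kG(\xi,\cdot)\,G_2(\xi,\cdot)\,d(\sigma-\sigma_2)$$
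and Cauchy–Schwarz give $\int_0^k|G_2(\xi,\xi)-G(\xi,\xi)|\,d\sigma\lesssim1$. So outside the window, the quantity in (C2) changes by more than $\delta$ at only $O(1/\delta)$ indices.

Finally, a sum in (C3) changes by $O(M)$, and only if it reaches the window. For an index more than $M$ places from the window, this change is below $\sqrt M\,m^{3/4}$. Altogether,
$$N_1(g^{(2)})\le N_2(g)+O(M^5).\tag{9}$$

*Step 5: change of measure.* Perform the planting with a prescribed pair $(a,i)$ such that $|\xi_i-a|\le1$. Evaluated at the planted vector, its density relative to $\mathcal N(0,I)$ is
$$\sqrt{2\pi}\,e^{\zeta^2/2}\prod_{j\ne i}\rho_j^{-1/2}e^{-(1-\rho_j)g_j^2/2}.$$
On $\Omega_n$, this is at most $e^{(\mathcal E+o(1))M/2}=n^{1-2\kappa+o(1)}$. Each $a$ has probability $O(1/k)$, and each $i$ occurs with at most three values of $a$. Summing over the pairs and using Step 3,
$$\Pr\big(\Omega_n,\ N_1(g^{(2)})\le2n^\kappa\big)\le\frac{n^{1-2\kappa+o(1)}}{k}\,\mathbb E\big[N_1(g)\,1\{N_1(g)\le2n^\kappa\}\big]\le n^{-\kappa+o(1)}.$$
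Together with (9), this proves the lemma. □

*Proof of Theorem 3.3(b).* Choose $\delta$ with $C\delta/c<\kappa$. Distinct good indices give distinct histories in Lemma A.8. So, by Lemmas A.7 and A.10, with probability $1-o(1)$ the true history has conditional probability at most $e^{C\delta M}n^{-\kappa}\to0$.

Let $\varpi_J$ be the conditional probabilities of the histories given $r_K$. By Theorem 3.1(a), any guess for $r_{K+1}$ or $r_0$ is correct for at most one history. Its success probability is therefore at most
$$\mathbb E\max_J\varpi_J\le\Big(\mathbb E\sum_J\varpi_J^2\Big)^{1/2}=\big(\mathbb E\,\varpi_{\rm true}\big)^{1/2}\to0 .$$
This completes the proof. □

## B. Limitations

All results assume exact arithmetic and a symmetric positive definite matrix, and we report no experiments. The threshold is proved only for the one-dimensional Poisson model with the stated source distribution and a time grid fixed in advance.

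Theorem 3.3(b) rules out exact reproduction, but it does not rule out a good approximation. Below the threshold, Proposition 3.4 uses the spectral decomposition of $A$, and for $c_0\le c<c_*$ our construction searches through all histories. We therefore determine when the velocity field exists, and leave open how cheaply a network can represent it.
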